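# Fixed patrols versus online channel assignment in underactuated multi-channel systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative pushing, $n_a$ agents share the unilateral, positively spanning input channels of a nonlinear second-order system with $n$ degrees of freedom. Lee, Dimarogonas and Kim select the occupied channels online by mixed integer programming. This work asks how much is lost if the agents follow a patrol fixed in advance and only their forces use feedback. The largest load that can be sustained in every direction shrinks by at most an explicit factor $\gamma_n\le\sqrt{2\pi n}$, and this factor is optimal. For $C^1$ dynamics near an unforced equilibrium, any $\lceil 2n/n_a\rceil$ prescribed pushing windows suffice to reach the equilibrium exactly, whatever the relocation times between them. A patrol needs at most $\lceil 3n/n_a\rceil$ windows. The first bound is optimal, and the second is optimal when $n_a$ divides $n$. Finally, for one agent on a periodic timetable, a single patrol of polynomial length achieves this local property for all dynamics at once. For $n$ opposite pairs of channels, the shortest such patrol has length $\Theta(n^2)$.

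## I. Introduction

A small team of robots that can only push must change its contact points to control an object. The authors in [1] model this task as a multi-channel system and treat the assignment of agents to channels as a control variable. At each event, a Mixed Integer Linear Program (MILP) computes a new assignment from the current state. They analyze noninstantaneous switching for quasi-static objects, and they name frequent switching for inertial objects and centralization as remaining difficulties. The authors in [2] recently addressed relocation for free-flyers in a safety-critical tracking framework, where the robots move when the desired pushing allocation changes.

This study examines the premise of that design: *how much is gained by letting the assignment depend on the state?* The alternative is a patrol, in which the agents visit channels in a predetermined order and decide online only how hard to push. A patrol needs no online MILP, and its contact sequence is known before the task starts.

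For linear systems with signed inputs, fixing the schedule does not lengthen it. Each schedule reaches a subspace, and finitely many proper subspaces cannot cover the state space. Fixed schedules of this kind are constructed in [3], [4]. With unilateral inputs each schedule reaches only a cone, so this argument fails. The work in [5] characterizes controllability of discrete-time linear systems under nonnegative sparse inputs, but it lets the active channels depend on the endpoints and leaves the horizon free.

The closest geometric result is the conic colorful Carathéodory theorem of Bárány [6], whose extensions are surveyed and developed in [7]. For linear dynamics, it yields the state-dependent count below. Nonlinear dynamics require a version that survives continuous perturbations, which we prove in Lemma 2.

The contributions are as follows.

- We determine the worst-case loss of sustainable load under a patrol (Theorem 1). We also give a semi-global patrol controller for inertial objects with short but nonzero relocation times (Theorem 2).
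- For arbitrary prescribed relocation times, we bound the number of windows needed for exact local steering to an equilibrium, with and without knowledge of the state (Theorem 3). We prove lower bounds that match when $n_a$ divides $n$ (Theorem 4).
- For one agent on a periodic timetable, we obtain patrols that depend on neither the state nor the dynamics, together with a quadratic lower bound (Theorem 5).

For one agent, $n$ opposite pairs of channels and a periodic timetable, the worst-case counts for local steering are:

| The channel sequence may depend on | Windows |
|---|---|
| the state and the dynamics | $2n$ |
| the dynamics only | $3n$ |
| neither | $\Theta(n^2)$ |

Section II formulates the problem. Sections III and IV treat force and switching, Section V treats model-independent patrols, and Section VI revisits the examples of [1]. Section VII concludes.

## II. Problem Formulation

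### A. Notations and preliminaries

We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $[a;b]$ for stacked vectors. Unmarked norms are Euclidean, and $1_n$ is the all-ones vector.

We use three standard facts [8]. Suppose that $b_1,\dots,b_m$ positively span a subspace $W$.

- There are $\lambda_i>0$ with $\sum_i\lambda_ib_i=0$.
- Every $y$ not orthogonal to $W$ has $b_i^\top y>0$ for some $i$.
- Some subfamily of at most $2\dim W$ vectors positively spans $W$ (Steinitz's theorem).

### B. System model

Following [1], consider

$$\ddot q=f(q,\dot q)+G(q,\dot q)B(\delta)u,\qquad B(\delta)u=\sum_{i=1}^m b_i\delta_iu_i,\tag{1}$$

where $q\in\mathbb R^n$, $0\le u_i\le u_u$ and $B=[b_1,\dots,b_m]$. An *assignment* is a vector $\delta\in\{0,1\}^m$ with $\sum_i\delta_i=n_a$. Channel $i$ is *attended* when $\delta_i=1$. As in [1, Thm. 4], no agent pushes during relocation, which we encode by $\delta=0$.

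**Assumption 1.** The columns of $B$ positively span $\mathbb R^n$.

**Assumption 2.** $f$ and $G$ are $C^1$, and $G$ is invertible.

**Assumption 3.** The target $q_d$ is constant and $f(q_d,0)=0$.

Assumptions 1 and 2 hold throughout. Assumption 3 is imposed where stated.

**Definition 1.** A *timetable* is a sequence of disjoint closed intervals $I_1<\dots<I_M$ of positive length in $[0,T]$, called *windows*. It is *periodic* if $I_j=I_1+(j-1)T_0$ for some $T_0$. A *route* specifies one assignment per window, with $\delta=0$ outside the windows. An input *follows* the route if $u_i=0$ whenever channel $i$ is unattended. A *patrol* is a route chosen independently of the state.

**Problem 1.** Compare patrols with state-dependent assignment in the input bound and the number of windows that they require.

## III. The Cost of a Patrol in Force

### A. Sustainable loads

Let $\mathcal P=\{p\in[0,1]^m:\sum_ip_i=n_a\}$ be the convex hull of the assignments. For $p\in\mathcal P$, the set $Z_p=\{B\alpha:0\le\alpha\le p\}$ has support function $h_p(\theta)=\sum_ip_i(b_i^\top\theta)_+$. Define

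$$d=\min_{\|\theta\|=1}\max_{p\in\mathcal P}h_p(\theta),\qquad d^\circ=\max_{p\in\mathcal P}\min_{\|\theta\|=1}h_p(\theta).$$

Here $d$ is the constant that governs feasibility of the MILP in [1, Lem. 1, Thm. 1], and $d_1$ denotes its value for $n_a=1$. The next lemma shows that $d^\circ$ is its counterpart for patrols.

Say that a measurable signal $\delta(\cdot)$ on $[0,\infty)$ *sustains* a load $w\in\mathbb R^n$ if the time average of $B(\delta)u$ tends to $w$ for some admissible $u$.

**Lemma 1.** Each load with $\|w\|\le\rho$ is sustained by some signal if and only if $\rho\le u_ud$. One signal sustains all these loads if and only if $\rho\le u_ud^\circ$.

*Proof.* Given a signal, choose $p\in\mathcal P$ that dominates a limit point of its time averages. Every load that the signal sustains lies in $u_uZ_p$. Conversely, a periodic signal with mean $p$ sustains each point of $u_uZ_p$ with a constant $u$.

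The union of the sets $Z_p$ is the convex set

$$Z=\Big\{B\alpha:\ 0\le\alpha\le1_m,\ \sum_i\alpha_i\le n_a\Big\},$$

whose support function is $\max_ph_p$. A compact convex set contains the centered ball of radius $\rho$ exactly when its support function is at least $\rho$ on the unit sphere. Both claims follow. ∎

For $\Theta$ uniform on the unit sphere of $\mathbb R^n$, put

$$\gamma_n=\frac1{\mathbb E(\Theta_1)_+}=\frac{2\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le\sqrt{2\pi n}.$$

**Theorem 1.** We have $d/\gamma_n\le d^\circ\le d$. For every $n$ and $n_a$, the supremum of $d/d^\circ$ over all $m$ and all $B$ satisfying Assumption 1 equals $\gamma_n$.

*Proof.* The inequality $d^\circ\le d$ is immediate. For each unit vector $\Theta$ we have $d\Theta\in Z$. Let $\alpha(\Theta)$ be its least-norm coefficient vector in the definition of $Z$, and choose $p\in\mathcal P$ with $p\ge\mathbb E\alpha(\Theta)$. For every unit $\theta$,

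$$h_p(\theta)\ge\mathbb E\sum_i\alpha_i(\Theta)(b_i^\top\theta)_+\ge\mathbb E(d\,\Theta^\top\theta)_+=d/\gamma_n.$$

For optimality, let the columns of $B$ form an $\varepsilon$-net of the unit sphere, with each point repeated $n_a$ times. Then $d\ge n_a(1-\varepsilon)$, whereas every $p$ satisfies $\min_\theta h_p(\theta)\le\mathbb Eh_p(\Theta)=n_a/\gamma_n$. ∎

This averaging is a one-sided form of the classical computation of the 1-summing constant of Euclidean space [9].

### B. Controller design and stability analysis

We keep the backstepping variables of [1]. For symmetric $K_q,K_v>\frac12I_n$, let $e=[e_q;e_v]$, where

$$e_q=q_d-q,\qquad e_v=\dot q_d+K_qe_q-\dot q,$$

$$\tau=G^{-1}\big(-f+\ddot q_d+(K_q+K_v)e_v-K_q^2e_q\big).$$

Then, for a constant matrix $A_e$,

$$\dot e=A_ee+[0;G(\tau-B(\delta)u)],\qquad e^\top A_ee\le-\tfrac c2\|e\|^2,\tag{2}$$

where $c=2\min\{\lambda_{\min}(K_q),\lambda_{\min}(K_v)\}-1>0$.

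Let $p$ attain $d^\circ$, and write it as a convex combination $\sum_{l=1}^{\ell}\omega_l\delta^l$ of assignments. Given $\eta\in(0,1)$, the patrol of period $T$ holds $\delta^l$ for time $(1-\eta)\omega_lT$ and then relocates for time $\eta T/\ell$.

The forces are obtained by direct allocation [10]. Triangulate the boundary of $Z_p$. At each vertex $v$, choose $\kappa(v)\in[0,1]^m$ with $\sum_ip_i\kappa_i(v)b_i=v$, and extend $\kappa$ linearly on the cone over each simplex. The resulting map is Lipschitz, and

$$\sum_ip_i\kappa_i(\tau)b_i=\tau,\qquad0\le\kappa_i(\tau)\le\|\tau\|/d^\circ.\tag{3}$$

An agent at channel $i$ applies $u_i=\kappa_i(\tau)/(1-\eta)$. It needs the object's state and the clock, but no decision of another agent.

**Theorem 2.** Let $q_d,\dot q_d,\ddot q_d$ be bounded and $\ddot q_d$ be Lipschitz. Fix $0<R_0<R$ and $c_d\in(0,c)$, and assume

$$(1-\eta)u_u\ge\bar\tau/d^\circ,\qquad\bar\tau=\sup_{t\ge0,\ \|e\|\le R}\|\tau(t,e)\|.\tag{4}$$

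Then there are $T_*,C>0$ such that, for $T\le T_*$ and $\|e(0)\|\le R_0$, the input bounds hold and

$$\|e(t)\|\le(1+CT)\exp(-c_dt/2)\|e(0)\|+CT\sigma.\tag{5}$$

Here $\sigma=0$ under Assumption 3, and $\sigma=1$ otherwise.

*Proof.* See Appendix A. ∎

## IV. The Cost of a Patrol in Switching

Theorem 2 requires fast relocation. We now allow any timetable and work near the target, under Assumption 3. Put $x=[q-q_d;\dot q]$ and $N=2n$.

**Definition 2.** A family of routes on a timetable is *settling* if there are $\varepsilon,C>0$ with the following property. Each $x_0$ with $\|x_0\|\le\varepsilon$ is steered to $x(T)=0$ by an input that follows a route of the family and satisfies $0\le u_i\le C\|x_0\|$. A *settling patrol* is a settling family consisting of one route.

Any bound $u_u>0$ is met after decreasing $\varepsilon$. Grönwall's inequality also gives $\sup_t\|x(t)\|=O(\|x_0\|)$. Repeating the timetable, with the input recomputed at the start of each repetition, therefore gives a locally stable deadbeat loop.

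Let $\dot x=Ax+HB(\delta)u$ be the linearization, where $H=[0;G(q_d,0)]$. The pair $(A,H)$ is controllable because $[H,AH]$ is invertible. Set

$$c_i(t)=\exp(-At)Hb_i,\qquad Lu=\sum_i\int_0^Tc_i(t)u_i(t)\,dt.$$

For an input that follows a route, $B(\delta)u=Bu$. The endpoint map is $C^1$ near zero on $\mathbb R^N\times L^\infty$ [11, Ch. 2], so

$$\exp(-AT)x(T)=x_0+Lu+\mathcal R(x_0,u),\tag{6}$$

where $\mathcal R$ is $C^1$, $\mathcal R(0,0)=0$ and $D\mathcal R(0,0)=0$.

### A. Two lemmas

The cones reached by different routes can cover the state space without overlapping interiors. We must show that the remainder in (6) opens no gaps between them. The determinant weights used for this purpose are modeled on multiplicities of Minkowski sums in tropical geometry [12].

**Lemma 2.** Let $v_{ji}\in\mathbb R^N$, for $j\in[N]$ and $i\in[m]$, satisfy $\sum_i\lambda_iv_{ji}=0$ for every $j$, where all $\lambda_i>0$. For a word $w\in[m]^N$, put $D_w=\det[v_{1w_1},\dots,v_{Nw_N}]$, and assume that some $D_w$ is nonzero.

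Let $\Sigma$ consist of the nonnegative arrays $a=(a_{ji})$ supported in $\{(j,w_j):j\in[N]\}$ for some $w$ with $D_w\ne0$. Write $\mathcal Va=\sum a_{ji}v_{ji}$. Then there is $\mu>0$ such that, for every $r>0$, a continuous map

$$\Psi:\{a\in\Sigma:\|a\|_1\le r\}\to\mathbb R^N$$

has a zero whenever $\|\Psi(a)-\mathcal Va\|<\mu r$ on $\|a\|_1=r$.

*Proof.* Let $\mu=\min\{\|\mathcal Va\|:a\in\Sigma,\ \|a\|_1=1\}$, which is positive by linear independence. If $N=1$, then $\Psi$ takes both signs on its connected domain. Assume $N\ge2$.

The set $X=\{a\in\Sigma:\|a\|_1=r\}$ is a simplicial complex with one $(N-1)$-simplex $[w]$ for each word with $D_w\ne0$. Order the vertices of each simplex by $j$, and form the real chain

$$z=\sum_w\lambda_{w_1}\cdots\lambda_{w_N}D_w\,[w].$$

In $\partial z$, the face obtained from $[w]$ by deleting its $j$-th vertex has coefficient

$$(-1)^{j-1}\Big(\prod_{l\ne j}\lambda_{w_l}\Big)\det\Big[v_{1w_1},\dots,\sum_i\lambda_iv_{ji},\dots,v_{Nw_N}\Big]=0.$$

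Thus $z$ is a cycle.

The solid-angle form on $\mathbb R^N\setminus\{0\}$ is closed. Its integral over $\mathcal V[w]$ is nonzero and has the sign of $D_w$, so its integral over $\mathcal Vz$ is positive. Hence $\mathcal Vz$ represents a nonzero class in $H_{N-1}(\mathbb R^N\setminus\{0\};\mathbb R)$.

On $X$, the straight homotopy from $\mathcal V$ to $\Psi$ avoids zero, so $\Psi z$ represents the same class. The domain of $\Psi$ is star-shaped. If $\Psi$ had no zero, this class would therefore vanish, a contradiction. ∎

Call $\xi\ne0$ an *obstruction* to a route if $\xi^\top c_i(t)\le0$ whenever channel $i$ is attended at time $t$. The next lemma is the usual separation criterion for positive controllability (compare [13]).

**Lemma 3.** A route without an obstruction is a settling patrol, and its input can be chosen as a Lipschitz function of $x_0$.

*Proof.* The convex cone $\{Lu:u\in L^\infty,\ u\ge0,\ u\text{ follows the route}\}$ lies in no half-space, since the outer normal would be an obstruction. It therefore equals $\mathbb R^N$.

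Choose such inputs $u^{l,\pm}$ whose images under $L$ are plus and minus the $l$-th unit vector. Put

$$U(z)=\sum_l\big((z_l)_+u^{l,+}+(-z_l)_+u^{l,-}\big).$$

Then $U$ is Lipschitz and $LU(z)=z$. By (6), it remains to solve

$$z=-x_0-\mathcal R(x_0,U(z)).$$

Near zero, the last term has Lipschitz constant at most $1/3$ for the norm $\|x_0\|+\|z\|$. The right side is thus a contraction of the ball $\|z\|\le2\|x_0\|$, and its fixed point is 2-Lipschitz in $x_0$. ∎

### B. Sufficient numbers of windows

Let $\nu$ be the least number of channels that make the linearization controllable with signed inputs. Any $n$ independent channels do so, hence $\nu\le n$.

**Theorem 3.** Let Assumptions 1–3 hold, and fix any timetable with $M$ windows.

- **S1)** If $Mn_a\ge2n$, the family of all routes is settling.
- **S2)** If $Mn_a\ge2n+\nu$, and in particular if $Mn_a\ge3n$, there is a settling patrol whose input is Lipschitz in $x_0$.

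*Proof.* Divide each window into $n_a$ subintervals, called slots. Any choice of one channel per slot is realized by a route, with spare agents waiting at other channels.

**Step 1: Choice of pulses.** By controllability and analyticity, the vectors $c_i(t)$, with $i\in[m]$ and $t$ in any one slot, span $\mathbb R^N$. In the $j$-th slot, for $j=1,\dots,N$, we can therefore choose a short interval $J_j$ and a channel $w_j$ such that $\int_{J_j}c_{w_j}$ is independent of the earlier choices.

Put $v_{ji}=\int_{J_j}c_i$. Since $\sum_i\lambda_ib_i=0$, these vectors satisfy the hypotheses of Lemma 2. For $a\in\Sigma$, let $u^a_i=a_{ji}$ on $J_j$ and $u^a=0$ elsewhere. Then $u^a$ follows a route and $Lu^a=\mathcal Va$.

**Step 2: Proof of S1.** For small $x_0\ne0$, take $r=2\|x_0\|/\mu$, and let $\Psi(a)$ be the right side of (6) with $u=u^a$. On $\|a\|_1=r$,

$$\|\Psi(a)-\mathcal Va\|\le\|x_0\|+o(\|x_0\|)<\mu r.$$

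Lemma 2 gives an input of size at most $r$ with $x(T)=0$.

**Step 3: Proof of S2.** In the spirit of Coron's return method [14], we apply a test push and freeze a route that cancels it.

Assign $\nu$ further slots $J'_1,\dots,J'_\nu$ to channels $i_1,\dots,i_\nu$ that make the linearization controllable. Put $\zeta=\sum_l\int_{J'_l}c_{i_l}$. Lemma 2, with $\Psi(a)=\mathcal Va+\zeta$ and large $r$, gives $a\in\Sigma$ with $\mathcal Va=-\zeta$. In the first $N$ slots, use a word that supports $a$.

Suppose that $\xi$ obstructs the resulting route. The first $N$ slots give $\xi^\top\mathcal Va\le0$, that is, $\xi^\top\zeta\ge0$. Each function $\xi^\top c_{i_l}$ is nonpositive on $J'_l$, so each must vanish there. By analyticity, $\xi^\top A^kHb_{i_l}=0$ for all $k$ and $l$, contradicting the choice of these channels. Lemma 3 completes the proof. ∎

**Remark 1.** Unknown relocation times with a known upper bound are covered by letting the agents wait. The proof also applies to the quasi-static model of [1], with $N=n$. The counts for one agent then become $n$ and $2n$, the numbers in the theorems of Carathéodory and Steinitz.

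### C. Necessary numbers of windows

**Lemma 4.** Consider $\ddot q=P^\top q-Q^\top\dot q+B(\delta)u$ with $q_d=0$. Suppose that $y\not\equiv0$ solves $\ddot y=Py+Q\dot y$, and that $b_i^\top y(t)\le0$ whenever a given route attends channel $i$. Then that route is not a settling patrol.

*Proof.* The function $Y=y^\top\dot q+(Qy-\dot y)^\top q$ satisfies $\dot Y=y^\top B(\delta)u\le0$. Its initial value is a nonzero linear functional of $x_0$. Hence arbitrarily small states have $Y(0)<0$, and these cannot reach zero. ∎

**Theorem 4.** Let $q_d=0$.

- **S1)** Consider $\ddot q=B(\delta)u$ with $B=[I_n,-I_n]$, on any timetable. The family of all routes is settling only if $Mn_a\ge2n$. For $n_a=1$, a settling patrol requires $M\ge3n$.
- **S2)** Let $n_a\le n$. Consider $\ddot q=-q+B(\delta)u$ with $B=[I_n,-1_n]$, and let the $j$-th window be $[\frac{2\pi j}3-\frac\pi6,\frac{2\pi j}3+\frac\pi6]$. A settling patrol requires

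$$M\ge\min\{\lceil3n/n_a\rceil,\ 3\lfloor n/n_a\rfloor+1\}.\tag{7}$$

Thus the bound $\lceil3n/n_a\rceil$ is optimal when $n_a$ divides $n$, and it is within two of optimal otherwise.

*Proof.* For S1, start at rest with $q=\varepsilon1_n$. Every axis must be pushed in both directions, so all $2n$ channels must be attended.

If $n_a=1$ and $M<3n$, some axis is attended in at most two windows. There is a nonzero affine function whose sign on these windows is opposite to the pushing direction. Place it in that coordinate of $y$, set the other coordinates to zero, and apply Lemma 4 with $P=Q=0$.

For S2, group the windows by the residue $k$ of $j$ modulo 3. If (7) fails, each class attends at most $n$ of the $n+1$ channels, and some class attends at most $n-1$. We can therefore choose a channel $i_k$ missed by class $k$, with $i_0,i_1,i_2$ not all equal.

The functions $\psi_k(t)=\cos(t-2\pi k/3)$ sum to zero, and $\psi_k\le0$ on the windows outside class $k$. Put

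$$\phi_i=\sum_{k:\,i_k=i}\psi_k,\qquad i\in[n+1].$$

These functions sum to zero and are not all zero. Moreover, $\phi_i\le0$ whenever channel $i$ is attended. For $y=[\phi_1;\dots;\phi_n]$, we have $\ddot y=-y$ and $b_i^\top y=\phi_i$ for every $i\in[n+1]$. Lemma 4 applies. ∎

## V. Patrols Independent of the Dynamics

The patrol in Theorem 3 depends on the linearization. Call a route *universal* for $B$ on a timetable if it is a settling patrol for every $(f,G)$ satisfying Assumptions 2 and 3. The forces and the constants in Definition 2 may still depend on $(f,G)$.

**Lemma 5.** Let $s\ge2$, let the positive integer $K$ satisfy $2^K\ge s(s+1)(K+1)(K+5)$, and put $M=2^KN$. There is a word $w_0,\dots,w_{M-1}\in[s]$ with the following property. For all $\Phi\in\mathbb R^{N\times N}$ and $\xi,\beta_1,\dots,\beta_s\in\mathbb R^N$, if

$$\max_i\beta_i^\top\Phi^j\xi>0\qquad\text{for all }0\le j<M,$$

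then $\beta_{w_j}^\top\Phi^j\xi>0$ for some $j$.

*Proof.* See Appendix B. ∎

**Theorem 5.** Let $n_a=1$ and let Assumption 1 hold.

- **S1)** There is a route of length $O(n^3\log^2(2n))$, depending only on $B$, that is universal on every periodic timetable of that length. If $B$ has $n$ independent columns whose negatives are also columns, length $O(n^2)$ suffices. The implied constants are absolute.
- **S2)** For $B=[I_n,-I_n]$, a universal route on any timetable has at least $n(n+2)$ windows.

*Proof.* **Step 1: One block.** Take $s$ channels that positively span a subspace $W$, and visit them in consecutive windows according to Lemma 5. With the least admissible $K$, this block has length $O(ns^2\log^2s)$.

Let $\xi$ obstruct a route containing the block, for some choice of dynamics. Put $y(t)=H^\top\exp(-A^\top t)\xi$, so that $b_i^\top y=\xi^\top c_i$. We claim that $y(t)\perp W$ for all $t$.

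Otherwise, the projection of $y$ onto $W$ is a nonzero analytic function. Choose $t_*$ in the first window of the block so that this projection is nonzero at every time $t_*+jT_0$ in the block. At each of these times, one of the $s$ channels has $b_i^\top y>0$. Apply Lemma 5 with $\Phi=\exp(-A^\top T_0)$, $\beta_i=Hb_i$ and initial vector $\exp(-A^\top t_*)\xi$. It gives an attended channel with $b_i^\top y>0$, a contradiction.

**Step 2: Proof of S1.** In general, Steinitz's theorem allows one block with $s\le2n$ and $W=\mathbb R^n$. In the symmetric case, concatenate $n$ blocks with $s=2$, one for each opposite pair. In both cases an obstruction would have $y\equiv0$, which controllability excludes. Lemma 3 applies.

**Step 3: Proof of S2.** Order the axes so that their numbers of windows satisfy $M_1\le\dots\le M_n$. If $M<n(n+2)=\sum_{k=1}^n(2k+1)$, then $M_k\le2k$ for some $k$.

For each axis $l\le k$, choose a polynomial $\phi_l$ of degree at most $2k-1$ whose sign is strictly opposite to the pushing direction on every window of that axis. This is done by placing roots in the gaps, and the property survives small changes of the coefficients.

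After such a change, $\phi_1,\dot\phi_1,\dots,\phi_k,\dot\phi_k$ form a basis of the polynomials of degree at most $2k-1$. Indeed, their determinant is a polynomial in the coefficients, and it is nonzero for $\phi_l=t^{2l-1}$.

Expanding each $\ddot\phi_l$ in this basis shows that $y=[\phi_1;\dots;\phi_k;0;\dots;0]$ solves $\ddot y=Py+Q\dot y$ for some constant $P,Q$. Lemma 4 then gives dynamics for which the route is not settling. ∎

## VI. Application to the Free-Flyer Examples

**Square object ($n=3$, $m=8$).** Near the target, one robot needs at most 6 windows with state-dependent assignment and at most 9 with a patrol, for any prescribed relocation times. The general force factor is $\gamma_3=4$.

For this object we can also compare $d^\circ$ with $d_1$. The channels are $[\pm1;0;\pm l]$ and $[0;\pm1;\pm l]$. For uniform $p$ and unit $\theta$,

$$h_p(\theta)=\frac{n_a}4\sum_{k=1}^2\max\{|\theta_k|,l|\theta_3|\}\ge\frac{n_a}4\sqrt{\theta_1^2+\theta_2^2+2l^2\theta_3^2}.$$

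Testing $\theta=[1;1;0]/\sqrt2$ and $\theta=[0;0;1]$ gives $d_1\le\min\{1/\sqrt2,l\}$. Hence

$$d^\circ\ge\frac{n_a}{2\sqrt2}\,d_1.$$

The input bound required in [1, Thm. 3] is an estimate of $\|\tau\|$ divided by $d_1$. With three or more robots, condition (4) has the larger denominator for small $\eta$, although the assignment ignores the state.

**Cubic object ($n=6$, $m=24$).** The corresponding local counts are 12 and 18 windows, and the force factor is at most $\gamma_6=15\pi/8$.

## VII. Conclusion

Replacing state-dependent assignment by a patrol costs, in the worst case, exactly the factor $\gamma_n$ in sustainable load. For one agent near an equilibrium, it raises the worst-case number of windows from $2n$ to $3n$. Choosing the patrol without the model can raise this number to order $n^2$.

The window counts are local, and their neighborhoods depend on the dynamics, the timetable and the input bound. Theorem 2 is semi-global, but it needs short relocations and leaves an $O(T)$ error for moving references. For general channel sets, the worst-case length of a universal patrol remains open between orders $n^2$ and $n^3\log^2n$.

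## Appendix

### A. Proof of Theorem 2

We use the change of variables of periodic averaging [15, Ch. 10]. Put

$$\Xi_i(t)=\int_0^t\Big(p_i-\frac{\delta_i(s)}{1-\eta}\Big)ds,\qquad g_i(t,e)=[0;Gb_i\kappa_i(\tau)].$$

The mean of $\delta$ is $(1-\eta)p$, so $|\Xi_i|\le T$. By (2) and (3),

$$\dot e=A_ee+\sum_i\dot\Xi_ig_i.$$

While $\|e\|\le R$, the input bounds follow from (3) and (4), and the $g_i$ are bounded and Lipschitz in $(t,e)$. Under Assumption 3, they are also independent of $t$ and vanish at $e=0$. Along a solution we therefore have, almost everywhere,

$$\|g_i\|+\Big\|\frac{dg_i}{dt}\Big\|\le C_1(\|e\|+\sigma),$$

with $C_1$ independent of $T$.

Let $z=e-\sum_i\Xi_ig_i$. Then $z(0)=e(0)$, and

$$\|z-e\|\le mC_1T(\|e\|+\sigma),\qquad\dot z=A_ee-\sum_i\Xi_i\frac{dg_i}{dt}.$$

For small $T$, we have $\|e\|+\sigma\le2(\|z\|+\sigma)$, and hence

$$\frac d{dt}\|z\|\le-\frac c2\|z\|+C_2T(\|z\|+\sigma)\le-\frac{c_d}2\|z\|+C_2T\sigma.$$

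Integrating and returning to $e$ gives (5) as long as $\|e\|\le R$. For small $T$, the right side of (5) is less than $R$, so the estimate holds for all time. ∎

### B. Proof of Lemma 5

We use the following form of Warren's theorem [16], [17]. If $n_p\ge n_v$, then $n_p$ real polynomials of degree at most $D$ in $n_v$ variables realize at most $(8\mathrm eDn_p/n_v)^{n_v}$ sign vectors in $\{-,0,+\}^{n_p}$.

We count the possible sign patterns of the $sM$ numbers $\phi_{ij}=\beta_i^\top\Phi^j\xi$. By the Cayley–Hamilton theorem, for $0\le k<K$ there is a polynomial $r_k$ of degree less than $N$ with $\Phi^{2^kN}=r_k(\Phi)$. Write each $j<M$ as $j=l+N\sum_{k\in S}2^k$, where $0\le l<N$ and $S\subseteq\{0,\dots,K-1\}$. Then

$$\phi_{ij}=\beta_i^\top\Phi^l\prod_{k\in S}r_k(\Phi)\,\xi.$$

After expansion, this is a fixed polynomial of degree at most $K+1$ in two groups of variables. The first consists of the $KN$ coefficients of the $r_k$. The second consists of the numbers $\beta_i^\top\Phi^a\xi$ with $0\le a<(K+1)N$. Treating all these variables as independent can only increase the count.

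Their number satisfies

$$s(K+1)N\le n_v\le(s+1)(K+1)N\le sM.$$

The number of sign patterns is therefore at most

$$(8\mathrm e\,2^K)^{n_v}\le2^{(K+5)(s+1)(K+1)N}\le2^{M/s}.$$

Choose the letters $w_j$ independently and uniformly from $[s]$. Fix a pattern that has a positive entry for every $j$. The word misses all its positive entries with probability at most $(1-1/s)^M\le\mathrm e^{-M/s}$. The probability that this happens for some pattern is at most $(2/\mathrm e)^{M/s}<1$. Hence a suitable word exists. ∎
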